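# A short proof of instance-optimal $L_2$-norm estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adar (2026) proved that the collision norm $\|\mu\|_2^2$ of an unknown discrete distribution has an unbiased $(1\pm\varepsilon)$-estimator using $O(1/(\varepsilon\|\mu\|_2)+t_\mu/\varepsilon^2)$ samples in expectation, where $t_\mu=\|\mu\|_3^3/\|\mu\|_2^4-1$. That proof treats three ranges of $\|\mu\|_2$ separately and takes over forty pages.

We give a self-contained proof of about two pages, with no case analysis. The estimator has three sampling stages and also satisfies a variance bound. We add short proofs of Adar's matching per-instance lower bounds.

## 1 Introduction

Two independent samples from a distribution $\mu$ coincide with probability $\|\mu\|_2^2$. The natural estimate of this quantity is the fraction of colliding pairs in a sample, a statistic that has long been used for uniformity testing [GR11]. By Chebyshev's inequality, it is a $(1\pm\varepsilon)$-approximation once the sample size is a large enough multiple of

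$$\frac{1}{\varepsilon\|\mu\|_2}+\frac{t_\mu}{\varepsilon^2},\qquad\text{where } t_\mu=\frac{\|\mu\|_3^3}{\|\mu\|_2^4}-1 .$$

The difficulty is that this size depends on the unknown $\mu$. Batu and Canonne [BC17] sample until a prescribed number of collisions appears, at a cost of $O(1/(\varepsilon^2\|\mu\|_2))$. Skórski [Sko26] gives high-confidence bounds for the collision statistic, also in terms of $\|\mu\|_2$ alone. At WoLA 2025, Batu asked for an algorithm that attains the finer bound above.

Adar [Ada26] found one, and his is the only earlier proof we know of. His algorithm computes an *advice*, which is an upper estimate of $t_\mu$, and uses it to choose the sample size. There are separate advice procedures for small, medium and large $\|\mu\|_2$. They rely on $L_3$-estimators, a reduction to finite domains and an iterative search, and two further tests choose among them.

We keep the advice framework and replace all of these procedures by one formula. This yields Adar's main theorem.

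**Theorem 1.1** (Short form of Lemma 4.3). *Let $0<\varepsilon\le1$. There is an algorithm that samples from an arbitrary discrete distribution $\mu$ over an unknown domain and outputs $W\ge0$ such that:*

- *$\mathrm E[W]=\|\mu\|_2^2$, and $W\in(1\pm\varepsilon)\|\mu\|_2^2$ with probability at least $2/3$.*
- *The expected number of samples is $O(1/(\varepsilon\|\mu\|_2)+t_\mu/\varepsilon^2)$.*

Lemma 4.3 also covers every error probability $\eta$, within the sample bound of [Ada26, Lemma 4.4]. We then reprove the two lower bounds of [Ada26].

**Theorem 1.2** (Short form of Lemma 4.5). *For every $\mu$ and $0<\varepsilon\le1/9$, telling $\mu$ apart from all $\nu$ with $|\|\nu\|_2^2-\|\mu\|_2^2|\ge\varepsilon\|\mu\|_2^2$ takes $\Omega(1/(\varepsilon\|\mu\|_2))$ samples in expectation.*

**Theorem 1.3** (Short form of Lemma 4.6). *The same task takes $\Omega(t_\mu/\varepsilon^2)$ samples in expectation.*

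Together these show that Theorem 1.1 is optimal on every input for $\varepsilon\le1/27$, even among biased estimators. Some restriction on $\varepsilon$ is necessary, since $0$ is always a $(1\pm1)$-approximation.

## 2 Preliminaries

Throughout, $\mu$ is a distribution over a finite or countable set $\Omega$, and all implied constants are absolute. We write

$$p=\|\mu\|_2^2=\mathrm E_{x\sim\mu}[\mu(x)],\qquad \sigma^2=\mathrm{Var}_{x\sim\mu}[\mu(x)]=\|\mu\|_3^3-p^2=t_\mu\,p^2 .$$

Every element satisfies $0\le\mu(x)\le\sqrt p$. In particular, $\sigma^2\le p^{3/2}$.

**Collisions.** For $n\ge2$, let $U_n$ be the fraction of the $\binom n2$ pairs that collide among $n$ independent samples. The *collision time* $T$ is the number of samples drawn up to and including the first repeated value.

**Testers.** A distribution $\nu$ is *$\varepsilon$-far* if $|\|\nu\|_2^2-p|\ge\varepsilon p$. As in [Ada26], the domain is unknown, so $\nu$ may put mass on an element outside $\Omega$.

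An *$\varepsilon$-tester for $\mu$* accepts $\mu$ with probability at least $2/3$, and accepts each $\varepsilon$-far input with probability at most $1/3$. It may know $\mu$ and may stop adaptively. Its *cost* is its expected number of samples on input $\mu$.

For $\varepsilon<1/3$, any $(1\pm\varepsilon)$-estimator with success probability $2/3$ gives a $3\varepsilon$-tester: accept when the estimate lies in $(1\pm\varepsilon)p$.

## 3 Non-technical overview

**Upper bound.** When $\mu$ is nearly uniform, $\|\mu\|_3^3$ and $p^2$ almost cancel, so it is expensive to obtain $\sigma^2$ by estimating each of them. We instead treat $\sigma$ as the standard deviation of the function $x\mapsto\mu(x)$. A standard deviation is a seminorm, so perturbing the function changes it by at most the root mean square of the perturbation.

We replace the function by the empirical distribution $\hat\mu$ of $m$ samples. At a random point $x\sim\mu$, the mean squared error of $\hat\mu(x)$ is at most $p/m$. This holds even when $m$ is far too small to learn $\mu$. It leads to an estimate of $\sigma$ with mean squared error $O(p/m)$.

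We need about $\sigma^2/(\varepsilon p)^2$ samples, so this error is worth about $1/(m\varepsilon^2p)$ samples. For $m\approx1/(\varepsilon\sqrt p)$ that is again about $m$, which is within the budget for every value of $p$. Collision times supply the scale $1/\sqrt p$.

Several ingredients are classical:

- Choosing a sample size from a pilot variance estimate goes back to Stein [Ste45].
- For the mean of a bounded variable, Dagum, Karp, Luby and Ross [DKLR00] use the same three stages: a rough scale, a variance estimate from paired differences, and a final average. Narayanan, Rozhoň, Tětek and Thorup [NRTT24] bound the mean squared error of a related procedure.
- Substituting empirical averages for the unobserved conditional mean of a U-statistic's kernel, here $\mu(x)$, is an idea of Sen [Sen60].
- The collision time serves as a scale estimate in [BMP26], following [BC17].

What we add is the $O(p/m)$ error bound of Lemma 4.4, and the observation that it suffices for Theorem 1.1.

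**Lower bound.** Both bounds use the second-moment method of Ingster and Suslina [IS03]. For the first, we follow [Pan08, Ada26] in perturbing the masses by random signs. We center the signs instead of pairing up elements of similar mass, so no element has to be discarded. For the second, we use Adar's perturbation and observe that a single alternative is enough.

## 4 Technical overview

This section lists the statements, and the later sections prove them. No result of the papers cited above is assumed.

### 4.1 Elementary tools

The first lemma is the standard variance computation (see [BC17]).

**Lemma 4.1.** *For $n\ge2$, $\mathrm E[U_n]=p$ and $\mathrm{Var}[U_n]\le 4p/n^2+4\sigma^2/n$.*

**Lemma 4.2.** *Let $L$ be the sum of three independent collision times. For $1\le r\le4$, $\mathrm E[L^r]=O(p^{-r/2})$ and $\mathrm E[L^{-r}]\le p^{r/2}$.*

### 4.2 Top-level algorithm

**Lemma 4.3.** *For $0<\varepsilon,\eta\le1$, the output $W\ge0$ of Algorithm 1 satisfies $\mathrm E[W]=p$ and $\mathrm{Var}[W]\le\eta\varepsilon^2p^2$. Hence $W\in(1\pm\varepsilon)p$ with probability at least $1-\eta$. The expected number of samples is*

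$$O\left(\frac1{\sqrt\eta\,\varepsilon\|\mu\|_2}+\frac{t_\mu}{\eta\,\varepsilon^2}\right).$$

Theorem 1.1 is the case $\eta=1/3$.

### 4.3 Finding an advice

**Lemma 4.4.** *For every integer $m\ge1$, Algorithm 2 draws $3m$ samples and returns $\hat\sigma\ge0$ with $\mathrm E[(\hat\sigma-\sigma)^2]\le3p/m$.*

### 4.4 Lower bounds

**Lemma 4.5.** *If $0<\varepsilon\le1/9$, then every $\varepsilon$-tester for $\mu$ has cost $\Omega(1/(\varepsilon\|\mu\|_2))$.*

**Lemma 4.6.** *If $0<\varepsilon\le\max\{1/9,t_\mu\}$, then every $\varepsilon$-tester for $\mu$ has cost $\Omega(t_\mu/\varepsilon^2)$.*

## 5 Elementary tools for the upper bound

**Proof of Lemma 4.1.** Each collision indicator has mean $p$ and variance at most $p$. It shares exactly one sample with $2(n-2)$ other indicators, and its covariance with each of these is $\|\mu\|_3^3-p^2=\sigma^2$. It is independent of each remaining indicator. Thus

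$$\mathrm{Var}[U_n]\le\frac{p+2(n-2)\sigma^2}{\binom n2}\le\frac{4p}{n^2}+\frac{4\sigma^2}{n}.\qquad\blacksquare$$

**Proof of Lemma 4.2.** By Jensen's inequality, it is enough to treat $r=4$.

Let $k=\lceil10/\sqrt p\rceil$. Chebyshev's inequality, Lemma 4.1 and $\sigma^2\le p^{3/2}$ give

$$\Pr[U_k=0]\le\frac4{k^2p}+\frac4{k\sqrt p}<\frac12 .$$

If $T>jk$, then $j$ disjoint blocks of $k$ samples are all collision-free. So $\Pr[T>jk]\le2^{-j}$, and $\mathrm E[L^4]\le3^4\,\mathrm E[T^4]=O(k^4)=O(p^{-2})$.

For the negative moment, a union bound over pairs gives $\Pr[T\le x]\le x^2p/2$ for all $x>0$. Hence $\Pr[L\le x]\le(x^2p/2)^3$. Taking $x=(p^2z)^{-1/4}$, we get $\Pr[p^{-2}L^{-4}\ge z]\le z^{-3/2}/8$. Therefore

$$\mathrm E[p^{-2}L^{-4}]\le\frac14+\int_{1/4}^\infty\frac{z^{-3/2}}8\,dz=\frac34 .\qquad\blacksquare$$

## 6 Top-level algorithm

Every step uses fresh samples. The quantity $L^4\hat\sigma^2$ plays the role of the advice for $t_\mu=\sigma^2/p^2$.

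> **Algorithm 1: Estimate-Collision-Norm$(\eta;\mu,\varepsilon)$**
>
> 1. Let $\gamma\gets\varepsilon\sqrt\eta/6$.
> 2. Let $L$ be the sum of three independent collision times.
> 3. Let $m\gets\lceil L/\gamma\rceil$ and $\hat\sigma\gets$ Estimate-Deviation$(\mu,m)$.
> 4. Let $n\gets m+\lceil L^4\hat\sigma^2/\gamma^2\rceil$.
> 5. Draw $n$ samples and return $W=U_n$.

**Proof of Lemma 4.3.** *Expectation.* The value $n\ge2$ is fixed before the last samples are drawn. So $\mathrm E[W\mid L,\hat\sigma]=p$, and $\mathrm E[W]=p$.

*Variance.* We have $\sigma^2\le2\hat\sigma^2+2(\hat\sigma-\sigma)^2$. By step 4, $n\ge m$ and $\hat\sigma^2/n\le\gamma^2/L^4$. Lemma 4.1 then gives

$$\mathrm E[(W-p)^2\mid L,\hat\sigma]\le\frac{4p}{n^2}+\frac{4\sigma^2}n\le\frac{4p}{m^2}+\frac{8(\hat\sigma-\sigma)^2}{m}+\frac{8\gamma^2}{L^4}.$$

Given $L$, Lemma 4.4 bounds the expectation of the middle term by $24p/m^2$. Since $m\ge L/\gamma$, Lemma 4.2 yields

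$$\mathrm{Var}[W]\le28\gamma^2p\,\mathrm E[L^{-2}]+8\gamma^2\,\mathrm E[L^{-4}]\le36\gamma^2p^2=\eta\varepsilon^2p^2 .$$

The success probability follows from Chebyshev's inequality.

*Sample complexity.* Since $m\le2L/\gamma$, the algorithm draws

$$L+3m+n\le\frac{10L}\gamma+\frac{L^4\hat\sigma^2}{\gamma^2}$$

samples. By Lemma 4.4,

$$\mathrm E[\hat\sigma^2\mid L]\le2\sigma^2+\frac{6p}m\le2\sigma^2+\frac{6p\gamma}L .$$

By Lemma 4.2, the expected number of samples is therefore at most

$$\frac{10\,\mathrm E[L]+6p\,\mathrm E[L^3]}{\gamma}+\frac{2\sigma^2\,\mathrm E[L^4]}{\gamma^2}=O\left(\frac1{\gamma\sqrt p}+\frac{t_\mu}{\gamma^2}\right).\qquad\blacksquare$$

## 7 Finding an advice

> **Algorithm 2: Estimate-Deviation$(\mu,m)$**
>
> 1. Draw $m$ samples, and let $\hat\mu(x)$ be the fraction of them that equal $x$.
> 2. Draw $2m$ further samples $X_1,Y_1,\dots,X_m,Y_m$.
> 3. Return $\hat\sigma=\Big(\frac1{2m}\sum_{j=1}^m\big(\hat\mu(X_j)-\hat\mu(Y_j)\big)^2\Big)^{1/2}$.

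**Proof of Lemma 4.4.** We compare $\hat\sigma$ with the same statistic computed from the true masses. Let

$$a_j=\mu(X_j)-\mu(Y_j),\qquad \hat a_j=\hat\mu(X_j)-\hat\mu(Y_j),\qquad S=\Big(\frac1{2m}\sum_{j=1}^ma_j^2\Big)^{1/2}.$$

*First, $\hat\sigma$ is close to $S$.* Given $X_j=x$ and $Y_j=y$, the variable $\hat a_j$ is an average of $m$ independent copies of $\mathbf 1[Z=x]-\mathbf 1[Z=y]$, where $Z\sim\mu$. Each copy has mean $a_j$ and second moment at most $\mu(x)+\mu(y)$. Averaging over $x$ and $y$ gives $\mathrm E[(\hat a_j-a_j)^2]\le2p/m$. By the triangle inequality in $\mathbb R^m$,

$$\mathrm E[(\hat\sigma-S)^2]\le\frac1{2m}\sum_{j=1}^m\mathrm E[(\hat a_j-a_j)^2]\le\frac pm .$$

*Second, $S$ is close to $\sigma$.* The variables $a_j^2/2$ are independent, have mean $\sigma^2$, and lie in $[0,p/2]$. So each has variance at most $p\sigma^2/2$, and their average is $S^2$. Since $\sigma|S-\sigma|\le|S^2-\sigma^2|$,

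$$\mathrm E[(S-\sigma)^2]\le\frac{\mathrm{Var}[S^2]}{\sigma^2}\le\frac p{2m}.$$

(If $\sigma=0$, then $S=0$ almost surely and the bound is trivial.)

Combining the two bounds gives $\mathrm E[(\hat\sigma-\sigma)^2]\le2\cdot\frac pm+2\cdot\frac p{2m}=\frac{3p}m$. $\blacksquare$

This completes the proof of Theorem 1.1.

## 8 Tools for the lower bound

Write $\langle g,h\rangle=\sum_x\mu(x)g(x)h(x)$. If $g\ge-1$ is bounded and $\langle g,1\rangle=0$, then $\nu=(1+g)\mu$ is a distribution, and

$$\|\nu\|_2^2=p+2\sum_x\mu(x)^2g(x)+\sum_x\mu(x)^2g(x)^2 .\tag{1}$$

**Lemma 8.1.** *Suppose that an $\varepsilon$-tester for $\mu$ has cost $Q<\infty$, and let $q=\lfloor6Q\rfloor$. Let $\nu$ be a random distribution that is always $\varepsilon$-far.*

- *(a) $d_{\rm TV}(\mu^q,\mathrm E[\nu^q])\ge1/6$.*
- *(b) If $\nu=(1+g)\mu$ for a uniformly bounded random function $g$, and $g'$ is an independent copy of $g$, then $\mathrm E[e^{q\langle g,g'\rangle}]\ge10/9$.*

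**Proof.** Consider the event that the tester accepts after at most $q$ samples. By Markov's inequality, its probability under $\mu$ is at least $2/3-1/6=1/2$. Under each $\varepsilon$-far input, its probability is at most $1/3$. This proves (a).

For (b), the density of $\mathrm E[\nu^q]$ with respect to $\mu^q$ is $R=\mathrm E_g\prod_{j=1}^q(1+g(x_j))$. By (a), $\mathrm E_{\mu^q}|R-1|\ge1/3$. Also $\mathrm E_{\mu^q}[R]=1$, and $\langle1+g,1+g'\rangle=1+\langle g,g'\rangle$ is non-negative. Therefore

$$\frac{10}9\le\mathrm E_{\mu^q}[R^2]=\mathrm E\big[(1+\langle g,g'\rangle)^q\big]\le\mathrm E\big[e^{q\langle g,g'\rangle}\big].\qquad\blacksquare$$

In the next two sections, $q$ is as in Lemma 8.1. Since $Q\ge q/6$, it suffices to bound $q$ from below.

## 9 An $\Omega(1/(\varepsilon\|\mu\|_2))$ lower bound

**Proof of Lemma 4.5.** Suppose first that $p\ge1/8$. Let $\nu$ equal $(1-\varepsilon)\mu$ on $\Omega$, with the remaining mass $\varepsilon$ on a new element. Since $\varepsilon\le1/9\le(1-\varepsilon)p$,

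$$\|\nu\|_2^2=(1-\varepsilon)^2p+\varepsilon^2\le(1-\varepsilon)p ,$$

so $\nu$ is $\varepsilon$-far. As $d_{\rm TV}(\mu^q,\nu^q)\le q\varepsilon$, Lemma 8.1(a) gives $q\ge1/(6\varepsilon)=\Omega(1/(\varepsilon\sqrt p))$.

Now suppose that $p<1/8$. Draw independent uniform signs $\xi(x)\in\{\pm1\}$ for $x\in\Omega$, and set

$$\bar\xi=\langle\xi,1\rangle,\qquad g_\xi=2\sqrt\varepsilon\,(\xi-\bar\xi).$$

Call $\xi$ *good* if $|\bar\xi|\le1/2$ and $\sum_x\mu(x)^2g_\xi(x)\ge0$. Since $\mathrm E[\bar\xi^2]=p<1/8$, the first condition holds with probability at least $1/2$. When it holds, at least one of $\xi$ and $-\xi$ is good. So $\Pr[\xi\text{ is good}]\ge1/4$.

For good $\xi$, we have $\sqrt\varepsilon\le|g_\xi|\le3\sqrt\varepsilon\le1$ everywhere. Thus $(1+g_\xi)\mu$ is a distribution, and by (1) it is $\varepsilon$-far.

Fix a good $\xi'$, and let $\xi$ be uniform. Because $\langle1,g_{\xi'}\rangle=0$,

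$$V:=q\langle g_\xi,g_{\xi'}\rangle=\sum_xc_x\,\xi(x),\qquad\text{where } c_x=2q\sqrt\varepsilon\,\mu(x)g_{\xi'}(x).$$

These coefficients are absolutely summable, and $\sum_xc_x^2\le v:=36q^2\varepsilon^2p$. Hence $\mathrm E[e^{2V}]=\prod_x\cosh(2c_x)\le e^{2v}$. Since $\mathrm E[e^V]\ge1$, it follows that $\mathrm E[(e^V-1)^2]\le e^{2v}-1$. By Cauchy–Schwarz,

$$\mathrm E[e^V-1\mid\xi\text{ is good}]\le\left(\frac{\mathrm E[(e^V-1)^2]}{\Pr[\xi\text{ is good}]}\right)^{1/2}\le2\sqrt{e^{2v}-1}.$$

Average over good $\xi'$, and apply Lemma 8.1(b) to $g_\xi$ conditioned on $\xi$ being good. This gives $2\sqrt{e^{2v}-1}\ge1/9$. So $v=\Omega(1)$, which means $q=\Omega(1/(\varepsilon\sqrt p))$. $\blacksquare$

## 10 An $\Omega(t_\mu/\varepsilon^2)$ lower bound

**Proof of Lemma 4.6.** If $t_\mu<\varepsilon$, then $\varepsilon\le1/9$ and $t_\mu/\varepsilon^2\le1/(\varepsilon\sqrt p)$, so Lemma 4.5 applies.

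Otherwise, take the perturbation of [Ada26],

$$g(x)=\frac\varepsilon{t_\mu}\left(\frac{\mu(x)}p-1\right).$$

It is bounded, and $g\ge-1$ because $\varepsilon\le t_\mu$. The definitions of $p$ and $t_\mu$ give

$$\langle g,1\rangle=0,\qquad\sum_x\mu(x)^2g(x)=\varepsilon p,\qquad\langle g,g\rangle=\frac{\varepsilon^2}{t_\mu}.$$

By (1), $(1+g)\mu$ is $\varepsilon$-far. Lemma 8.1(b), applied to this fixed $g$, gives $q\varepsilon^2/t_\mu\ge\ln(10/9)$. $\blacksquare$
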